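# Lifted Inference in Orderable Models Within a Polynomial of the Best Ordering and Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted variable elimination must choose an elimination ordering and decide how to split parfactors, and poor choices can be exponentially expensive. Call a model *orderable* if its functors can be eliminated one at a time without creating a factor on two instances of the same functor. For orderable models with enough unnamed individuals, we give a deterministic algorithm that competes with every sequence of splits, multiplications and summations that avoids counting formulas and propositionalization. Its cost is polynomial in the model size and the cost of the cheapest such sequence. It calls a #CSP solver, but only on subgraphs of constraint graphs that this sequence itself produces. If no inequality joins two parameters, no solver is needed, and the algorithm also competes with optimally ordered ground elimination that reuses isomorphic subproblems for free. On some models it takes polynomial time while every such sequence has length exponential in the number of parfactors.

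## 1 INTRODUCTION

Lifted variable elimination (Poole, 2003; de Salvo Braz et al., 2007; Milch et al., 2008) removes many random variables in one step. When a model contains knowledge about particular individuals, its parfactors must first be split into groups that can be treated alike. Kisyński and Poole (2009) proved that splitting everything in advance can cost exponentially more than splitting on demand. They left open how to choose an elimination ordering for the latter method, where the number of parfactors that a step creates is unknown until a #CSP solver has run. Behind their comparison lies a broader question: can one algorithm come close to the best ordering and the best splitting at once?

Later work made the constraint language more expressive (Taghipour et al., 2013a) and analyzed inference for a given ordering or decomposition (Poole et al., 2011; Taghipour et al., 2013b). Sen et al. (2008) find repeated computations for a given ordering, but work on the ground network. Obermeyer et al. (2019) treat plate models without constraints. To our knowledge, no earlier algorithm is guaranteed to come within a polynomial of the best choices.

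We give such an algorithm for orderable models with enough unnamed individuals. These include nested plate models with arbitrary equality and inequality constraints, and the numbers of parameters and constants are unbounded. The comparison is with all runs that use splitting, multiplication and summation, without counting formulas or propositionalization. We prove three results.

- All admissible orderings of the functors need nearly the same amount of splitting. Each is within a factor $r$ of the optimum, where $r$ is the number of functors (Theorem 1).
- One algorithm, with calls to a #CSP solver, is polynomial in the model size, the least amount of splitting and the least table size. The two minima may come from different orderings (Theorem 2).
- The algorithm can be exponentially better than every splitting strategy (Theorem 3).

The algorithm replaces residual parfactors by signed sums of constraints. It first determines the structure of the computation and only then decides which tables to build.

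We borrow four tools. Lemma 1 adapts the sign determination method of Ben-Or et al. (1986). Lemma 4 uses the demotion argument from online learning of decision lists (Helmbold et al., 1990). The well-linked sets of Section 4.3, and their basic properties, follow Korhonen (2025). Theorem 3 is based on the sink function of Chattopadhyay et al. (2019).

Section 2 defines the models and the runs that we compare against. Section 3 describes two uses of the solver, and Section 4 presents the algorithm. The theorems are proved in Section 5.

## 2 PRELIMINARIES

### 2.1 PARFACTORS AND CELLS

Parameters are typed with populations, any two of which are equal or disjoint. Distinct constants name distinct individuals. An *atom* is a functor applied to parameters and constants. Its ground instances are random variables, or *$f$-variables* if the functor is $f$.

A *parfactor* $\langle\mathcal C,\mathcal V,\mathcal F\rangle$ has a nonempty set $\mathcal V$ of atoms, satisfiable inequalities $\mathcal C$ on their parameters, and a table $\mathcal F$. It represents one factor for each solution of $\mathcal C$. A model $\Phi$ is a set of parfactors. Its *ground network* consists of these factors and the variables in them. Two variables are adjacent if they share a factor.

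We compute $Z(\Phi)$, the sum over all assignments of the product of all factors. The output is a circuit of additions and multiplications in the table entries. The same circuit gives the marginal of any functor without arguments, by setting suitable entries to zero.

Let $\|\Phi\|$ be the input length, with population sizes in binary. Let $r$ be the number of functors. Let $k$ be the largest arity of a functor or number of parameters in a parfactor. **Throughout, each population has more than $k$ individuals that are not named in $\Phi$.**

A *cell* is a nonempty set of tuples defined by a conjunction of equalities and inequalities among parameters and constants. After the equalities are substituted away, the inequalities form its *constraint graph*. A *generic point* gives the remaining parameters distinct unnamed values. Any equality that holds at a generic point holds throughout the cell. A *term map* sends a tuple to a fixed list of its coordinates and constants.

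A nonempty intersection of cells is a cell. The image of a cell under a term map is also a cell. Its constraint graph is obtained by deleting the unused parameters, since these can always be given fresh values. These operations and the test for emptiness take polynomial time and do not depend on population sizes.

### 2.2 ELIMINATION ORDERINGS

Fix an ordering of the functors. Let $\mathcal N_f$ be the ground network restricted to variables with functors up to $f$. The *cone* $K(v)$ of an $f$-variable $v$ is its connected component in $\mathcal N_f$. The *border* of a cone is the set of outside variables adjacent to it. The border of a factor is its scope.

The ordering is *admissible up to $f$* if, for every $g\le f$, the cone of a $g$-variable contains no other $g$-variable. It is *admissible* if this holds for all functors. Equivalently, elimination in this order never meets a factor on two variables with the same functor. A model is *orderable* if it has an admissible ordering. In such a model no parfactor has two atoms with the same functor, and we assume this from now on.

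**Example 1.** Suppose each functor belongs to one of a family of nested plates. Suppose each parfactor joins functors along one chain of plates, and applies to the tuples in some cell. Putting inner plates first is admissible, because adjacent variables in a cone of $f$ agree on the parameters of $f$. The models in Theorem 1 and Section 6.1 of Kisyński and Poole (2009) have this form. A model with a factor on $g(a)$ and $g(b)$ is not orderable. Such a factor can, however, be attached through copies of $g(a)$ and $g(b)$ that have no arguments and go last.

An *isomorphism* between two sets of variables is a bijection between them, together with a bijection between the factors touching them, that preserves functors, parfactors and incidence.

Now consider an arbitrary ordering of the *ground* variables. Let $R(u)$ be the component of $u$ among the variables that are not later than $u$. This is the subproblem solved when $u$ is summed out. We define two minima over all ground orderings:

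- $L$ is the least possible size of the largest product table in variable elimination;
- $S$ is the least possible number of non-isomorphic pairs $(R(u),u)$.

Thus $S$ counts the summations needed when isomorphic subproblems are recognized for free.

### 2.3 RUNS AND PLANS

A *run* starts from $\Phi$ and removes all variables by the operations below. It is the same for all sufficiently large populations, except for its exponents. Distinct atoms of a parfactor must denote distinct variables in each of its factors.

- *Splitting* divides the factors of a parfactor between two parfactors.
- *Multiplication* replaces two parfactors by one, matching their atoms in a fixed way. Each new factor is $F_1^{1/c_1}F_2^{1/c_2}$, where every factor $F_i$ of operand $i$ is used exactly $c_i$ times.
- *Summation* removes an atom from a parfactor, provided that each variable it denotes lies in only one current factor. The results are regrouped into parfactors. Within each of these, every factor is a product of the same number of results that agree on the remaining atoms.

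Shattering, splitting as needed and conversion to normal form are all ways of choosing the splits in a run. A run may eliminate different instances of a functor at very different times. The next definition keeps only what we need to know about a run.

A *plan of size $T$* is a list $(f_1,P_1),\dots,(f_T,P_T)$ of functors and cells with the following properties for all sufficiently large populations.

- **(P1)** The sets $\{f_t(x):x\in P_t\}$ partition the variables. We call $t$ the *stage* of these variables.
- **(P2)** If $u$ has stage $t$, its component $R(u)$ among the variables of stage at most $t$ contains no other variable of stage $t$.
- **(P3)** If $u$ and $u'$ have the same stage, there is a stage-preserving isomorphism from $R(u)$ to $R(u')$.

By (P2), each connected set has a unique variable $u$ of highest stage, its *top*, and lies inside $R(u)$. Every orderable model has a plan, with one stage for each functor and complete pattern of equalities. That plan may be exponentially larger than the smallest one.

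**Proposition 1.** *A run with $T$ summations yields a plan of size $T$, whose cells are the sets of tuples summed out. The run builds a table with at least $L$ entries.*

*Proof.* Give stage $t$ to the variables removed by the $t$-th summation. At any moment, a *piece* is either an untouched original factor, or a component of the eliminated variables together with the original factors touching it. We give each current factor a nonnegative share of each piece, with the shares of a piece summing to one, so that:

(a) a factor has a positive share only in pieces whose borders lie in its scope;

(b) two factors of one parfactor have equal total shares in each isomorphism class of pieces, where isomorphisms preserve stages and match border variables as the atoms do.

Initially each factor owns itself. Splitting changes no share. Multiplication adds shares with weights $1/c_i$, and regrouping adds equal numbers of them. These operations preserve (a) and (b).

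Suppose $u$ is summed out of a factor $e$. No other factor contains $u$, so by (a) $e$ wholly owns every piece bordering $u$. These pieces fuse with $u$ into a new piece, which we give to the result along with the other shares of $e$. The new border lies in the scope of $e$, which contains no other variable of this stage. So the new piece is $R(u)$, and (P2) holds. By (b), the fused pieces are isomorphic for all factors of the parfactor. This gives (P3) and preserves (b).

Finally, $e$ contains $u$ and the border of $R(u)$. Hence ground elimination in the order of stages needs no table larger than those of the run. Shrinking the populations cannot increase $L$. □

## 3 CONSTRAINT PROCESSING WITH A #CSP SOLVER

The solver counts the tuples in a cell, possibly with some parameters fixed. We count each call as one step, and bound the difficulty of the calls in Theorem 2.

### 3.1 SIGNED SUMS

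Let $G_1,\dots,G_m$ be cells in one space of tuples. Two tuples of their union are in the same *class* if they belong to the same $G_i$. For a class $\alpha$, let $W_\alpha$ be the intersection of the $G_i$ that contain it.

**Lemma 1.** *Suppose there are $D$ classes. In time polynomial in $D$ and the input length, we can list them with their sizes and write each indicator function as*
$$\mathbf 1_\alpha=\sum_b c_b\,\mathbf 1_b .$$
*The sum has at most $D+1$ terms with rational coefficients. Each $b$ is an intersection of some $G_i$ and lies in $W_\alpha$. The solver is called only on intersections of the $G_i$. The classes and the sums do not depend on population sizes.*

*Proof.* Write $G_I=\bigcap_{i\in I}G_i$. After processing $j$ cells, we keep the membership patterns $\sigma\subseteq\{1,\dots,j\}$ that occur and the number $n_\sigma$ of tuples with each pattern. There are at most $D+1$ patterns. We also keep equally many sets $I$ such that the matrix $H_{I,\sigma}=[I\subseteq\sigma]$ is invertible. Initially the only pattern and the only set are empty.

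Let $n'_\sigma$ count the tuples of pattern $\sigma$ in $G_{j+1}$. The solver supplies the left sides of
$$|G_I\cap G_{j+1}|=\sum_\sigma H_{I,\sigma}\,n'_\sigma .$$
Solving this system gives the new patterns and their sizes $n'_\sigma$ and $n_\sigma-n'_\sigma$. The indicators of the $G_I$ span those of the old patterns. Hence the indicators of the $G_I$ and $G_{I\cup\{j+1\}}$ span those of the new patterns, and Gaussian elimination selects a basis.

At the end, $H^{-1}$ expresses $\mathbf 1_\alpha$ in this basis. Multiply by $\mathbf 1_{W_\alpha}$ and drop empty intersections. All numbers have polynomial length, since $H$ has entries 0 and 1. A tuple uses at most $k$ unnamed individuals, so the same patterns occur for all population sizes. □

**Example 2.** Take three parfactors with atoms $\{g(A),h(A,B)\}$, $\{h(a,B)\}$ and $\{h(A,A)\}$, over a population of size $n$. The instances of $h$ covered only by the first have indicator
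$$1-[A=a]-[A=B]+[A=B=a].$$
Summing each term over $B$ shows that $g(A)$ is adjacent to $(n-1)(1-[A=a])$ of them.

### 3.2 CONDITIONAL COUNTS

Let $b$ be a cell with its equalities substituted away, and let $\pi$ be a term map. Put
$$\nu_b(x)=|\{y\in b:\pi(y)=x\}|.$$
The parameters unused by $\pi$ are *inner*. The other parameters and the constants are *outer*. Two outer vertices are *linked* if the constraint graph joins them by a path whose interior is nonempty and inner. A *case* is a nonempty subset of $\pi(b)$ obtained by deciding equality for every linked pair. The cases are cells that partition $\pi(b)$.

**Lemma 2.** *(a) The function $\nu_b$ is constant on each case. The cases can be listed in time polynomial in their number and the input length.*

*(b) Let $Q$ be a cell, and let all populations have the same sufficiently large size $n$. If $\nu_b$ is constant on $Q$, then $Q$ is disjoint from $\pi(b)$ or lies in one case.*

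*Proof.* (a) On $\pi(b)$, the count is a product over the components of inner parameters. Each term depends only on which outer neighbors of the component are equal, and these neighbors are pairwise linked. To list the cases, branch on undecided linked pairs. Both branches are always nonempty.

(b) If the constant is zero, $Q$ is disjoint from $\pi(b)$. Otherwise $Q\subseteq\pi(b)$. Suppose some linked pair is equal at one point of $Q$ and unequal at another. At a generic point $x$ of $Q$ the pair has distinct values $p$ and $q$, and we may assume that $p$ is unnamed. Let $x'$ be $x$ with $p$ replaced by $q$. Then $x'\in Q$, because every equality of $x'$ also holds at the point of $Q$ where the pair is equal.

Form a simple graph on the inner parameters and the values that the outer vertices take at $x$. Its edges are the inequalities of $b$ that involve an inner parameter. By inclusion–exclusion,
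$$\nu_b(x)=\sum_A(-1)^{|A|}n^{c(A)},$$
where $A$ ranges over edge sets that connect no two values, and $c(A)$ counts the components without a value. The formula for $\nu_b(x')$ is the same, except that $A$ may connect $p$ to $q$. So $\nu_b(x')-\nu_b(x)$ is the sum over the sets $A$ that connect $p$ to $q$ and no other pair of values.

Let there be $i$ inner parameters. Let $\ell$ be the least number of interior vertices on a path from $p$ to $q$ through inner parameters. Every $A$ in the difference has $c(A)\le i-\ell$. Equality holds exactly when $A$ is such a shortest path, because shortest paths have no chords. All these paths have sign $(-1)^{\ell+1}$. The difference is therefore a nonzero polynomial in $n$, which is a contradiction for large $n$. □

Part (b) says that any description of these counts by cells must make all the distinctions that the cases make.

## 4 LIFTED INFERENCE WITHOUT RESIDUAL PARFACTORS

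### 4.1 ELIMINATING A FUNCTOR

Fix any ordering of the functors. We process them in turn, without building tables. A factor or a cone is a *child* of $v$ if $v$ is the earliest variable on its border.

A *symbol* $\tau$ is either a parfactor of $\Phi$ or a class of argument tuples of a processed functor $g$. Its *instances* are its factors, or the cones $K(g(y))$ for $y\in\tau$. For each symbol we keep a list $V_\tau$ of atoms with distinct functors, and a sum $\mathbf 1_\tau=\sum_b c_b\mathbf 1_b$ over cells. For a parfactor these are its own atoms and the single cell given by its constraints. For a class we maintain two invariants.

- **(I1)** For $y\in\tau$, the border of $K(g(y))$ is exactly $V_\tau(y)$.
- **(I2)** For every $b$ in the sum and every $y\in b$, the network contains $g(y)$, and the border of $K(g(y))$ contains $V_\tau(y)$.

Invariant (I2) is needed because a cell $b$ may reach outside $\tau$. A symbol is *due at $f$* if $f$ is the earliest functor in $V_\tau$. The $f$-atom then defines a term map $\pi$.

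The step for $f$ has four parts.

1. For each $\tau$ due at $f$ and each $b$ in its sum, substitute the equalities of $b$ into $V_\tau$. If an atom with functor $h$ has a parameter missing from the $f$-atom, stop and *report $h$*. Otherwise list the cases of $b$ and obtain $\nu_b$ on each from the solver. These cases are the *generators*. Each *carries* the other atoms of $V_\tau$, rewritten in terms of the arguments of $f$.
2. Apply Lemma 1 to all the generators. The classes become new symbols.
3. For each class $\alpha$, collect the atoms carried by generators that contain it. If two atoms with the same functor $h$ differ somewhere on $W_\alpha$, stop and report $h$. Otherwise put one atom for each of their functors into $V_\alpha$.
4. For each $\tau$ due at $f$, record $\mu(\alpha,\tau)=\sum_b c_b\,\nu_b(x)$ for $x\in\alpha$. The value is determined by which generators contain $\alpha$.

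Only the counts depend on population sizes. The cells, classes and reports do not.

**Lemma 3.** *Suppose no step before $f$ has made a report. Then:*

*(a) the ordering is admissible up to $f$;*

*(b) if $b$ comes from a class of $g$ due at $f$, then $\nu_b(x)$ is the number of variables $g(y)\in K(f(x))$ with $y\in b$;*

*(c) if the step for $f$ reports $h$, then two $h$-variables are joined by a path whose interior has only functors earlier than $h$;*

*(d) otherwise the new classes partition the $f$-variables and satisfy (I1) and (I2), and for $x\in\alpha$ exactly $\mu(\alpha,\tau)$ children of $f(x)$ are instances of $\tau$.*

*Proof.* We use induction along the ordering.

(a) If not, take a shortest path in $\mathcal N_f$ between two $f$-variables. No factor contains both ends, so the interior is nonempty. It lies in the cone of its latest variable. That cone has two $f$-variables on its border, contrary to (I1).

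It follows that, for an $f$-variable $v$, the components of $K(v)\setminus\{v\}$ are exactly the cones that are children of $v$. So the factors touching $K(v)$ are partitioned among the children of $v$. The border of $K(v)$ is the union of their borders, with $v$ removed.

(b) Let $y\in b$. By (I2), $g(y)$ lies in $K(f(\pi(y)))$. By (a), it lies in the cone of no other $f$-variable. This proves (b).

It also shows that the other variables of $V_\tau(y)$ lie on the border of $K(f(\pi(y)))$. The same is immediate when $\tau$ is a parfactor. Hence:

($*$) If $x$ lies in a generator, then $f(x)$ is in the network, and the carried atoms denote border variables of its cone.

(c) For a report in part 1, take a generic point of $b$ and change the missing parameter to another unused, unnamed individual. The two points give the same $f$-variable and different $h$-variables on the border of its cone. For a report in part 3, ($*$) gives two such $h$-variables. In both cases the cone supplies the path.

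(d) By (I1), the number of children of $f(x)$ that are instances of $\tau$ is
$$\sum_{y:\pi(y)=x}\mathbf 1_\tau(y)=\sum_b c_b\,\nu_b(x).$$
The tuple $y$ of such a child belongs to some $b$ in the sum. So $x$ lies in a generator whose carried atoms denote the rest of that child's border. Every $f$-variable has a child, so the classes cover the $f$-variables. Every border variable of $K(f(x))$ comes from a child, so it appears in $V_\alpha(x)$. The reverse inclusions and (I2) follow from ($*$), because the new cells lie in $W_\alpha$. □

### 4.2 FINDING AN ORDERING

Give every functor the level $r$. Sort the functors by increasing level, breaking ties arbitrarily, and perform the steps above. When a step reports $h$, lower the level of $h$ by one and start again.

**Lemma 4.** *On an orderable model there are fewer than $r^2$ reports.*

*Proof.* Let $p(f)$ be the position of $f$ in some admissible ordering. We show that $\mathrm{level}(f)\ge p(f)$ always holds. When $h$ is reported, the path in Lemma 3(c) must have an interior functor $g$ with $p(g)>p(h)$. This $g$ currently precedes $h$, so
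$$p(h)<p(g)\le\mathrm{level}(g)\le\mathrm{level}(h).$$
Lowering the level of $h$ therefore preserves the inequality, and no level falls below 1. □

### 4.3 COMPUTING THE TABLES

The ordering just found may have very large borders, so we cannot afford one table per class. Earlier bounds for hierarchically described networks are exponential in the size of these interfaces (Chiang and Riley, 2020; Peterseim and Lopuhaä-Zwakenberg, 2026). We instead keep a small network for each class.

Encode every variable in binary, giving unused codes the weight zero. This at most squares the size of a table. The encoded ground network has treewidth $w\le2\log_2L$.

A *fragment* is a set $E$ of factors with some variables marked as *terminals*. The *boundary* of $A\subseteq E$ consists of the variables of $A$ that are terminals or occur in $E\setminus A$. Let $\lambda(A)$ be its size. The *table* of $A$ is the product of its factors, summed over the variables outside its boundary. If we regard the terminals as the scope of one more factor, $\lambda$ is the usual symmetric submodular boundary function. Thus
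$$\lambda(A)+\lambda(B)\ \ge\ \max\{\lambda(A\cup B)+\lambda(A\cap B),\ \lambda(A\setminus B)+\lambda(B\setminus A)\}.\tag{1}$$

A *good split* of $A$ is a partition into two sets whose boundaries are both smaller than that of $A$. A set with no good split is *well-linked*. A *summary* of a fragment is a partition into well-linked *blocks*, of which we store only the boundaries and tables. Its *graph* has a clique on the boundary of each block.

We use two standard facts (Robertson and Seymour, 1995). First, for a graph of treewidth $w$, a tree decomposition of width $O(w+1)$ can be found in time $2^{O(w)}$ times a polynomial. Second, a decomposition of width $w$ yields, for any vertex set, a separator of size at most $w+1$ that leaves at most two thirds of the set on each side. Applying this to the boundary of $A$ partitions $A$ into $A_1$ and $A_2$ with
$$\lambda(A_i)\le\tfrac23\lambda(A)+w+1.\tag{2}$$

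**Lemma 5.** *Consider a summary of a fragment of treewidth at most $w$, and let $\beta=3(w+1)$.*

*(a) Every well-linked set has boundary size at most $\beta$.*

*(b) If a union $A$ of blocks has a good split, it has one that cuts no block. Such a split can be found, or ruled out, in time $3^{\lambda(A)}$ times a polynomial in the size of the summary.*

*(c) Blocks stay well-linked when a terminal is unmarked.*

*(d) The graph of the summary has treewidth less than $4\beta$.*

*Proof.* (a) If $\lambda(A)>\beta$, then (2) is a good split.

(b) Suppose a good split $(A_1,A_2)$ cuts a block $B$. Since $B$ is well-linked, we may assume $\lambda(B\cap A_1)\ge\lambda(B)$. By (1),
$$\lambda(A_1\cup B)\le\lambda(A_1),\qquad\lambda(A_2\setminus B)\le\lambda(A_2).$$
So we can move $B$ to one side, and repeat for the other blocks.

To find the split, try all pairs of sets $U_1,U_2$ whose union is the boundary of $A$. Require that $A_i$ use only the variables $U_i$ from this boundary. Subject to this, minimize the number $c$ of other variables shared by the two sides, which is a minimum vertex cut problem. Then $\lambda(A_i)\le|U_i|+c$. If the $U_i$ are those of a good split, these bounds are below $\lambda(A)$.

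(c) If the terminal occurs only in $B$, then $\lambda(B)$ falls by one, and the boundary size of each subset falls by at most one. Otherwise nothing changes for subsets of $B$.

(d) Unmark all terminals, so that $\lambda(E)=0$. Divide $E$ recursively, down to single blocks, keeping boundary sizes at most $2\beta$. If $\lambda(A)\le\beta$, separate one block from the rest. Otherwise use (a) and (b). Give each internal node the union of the boundaries of its two parts, and give each leaf the original boundary of its block. A variable then appears exactly on the subtree spanned by the leaves containing it. This is a tree decomposition with bags of size at most $4\beta$. □

**Lemma 6.** *After a pass without reports, a circuit for $Z(\Phi)$ can be built in time polynomial in $\|\Phi\|$, $L$ and the number of classes.*

*Proof.* We first show how to *reduce* a summary with at most $z$ terminals, $z\ge1$, to $z^22^{O(w+1)}$ blocks. By Lemma 5(d), we can find a decomposition of its graph of width $w'=O(w+1)$. Apply (2) to unions of blocks, with $w'$ in place of $w$, for $\lceil\log_{3/2}z\rceil$ rounds. This gives at most $2z^2$ parts, each with boundary size at most $3w'+4$.

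Now apply good splits until all parts are well-linked. Each split lowers the boundary size, so each part yields at most $2^{3w'+4}$ new blocks. Compute the table of a new block by variable elimination along the decomposition, retaining its at most $\beta$ boundary variables. The reduction takes time $2^{O(w)}$ times a polynomial.

The fragment of a symbol consists of the factors of one instance, with its border as terminals. For a parfactor, this is a single block. By Lemma 3, the fragment of a class $\alpha$ of $f$ is the union of $\mu(\alpha,\tau)$ copies of the fragment of each $\tau$, with the $f$-variable then unmarked. The copies share only terminals, and terminals are shared exactly when they have the same functor.

Taking such a union changes no boundary inside a copy, so a union of summaries is a summary. We assemble the copies by repeated doubling and reduce after every union. Each intermediate fragment occurs in the ground network, so it has treewidth at most $w$. It has at most $\|\Phi\|$ terminals, and the multiplicities have polynomially many bits. Finally, unmark the bits of $f$ by Lemma 5(c), summing out any that occur in only one block.

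The components of the ground network are the cones with empty borders. For each class with $V_\alpha=\emptyset$, variable elimination on its summary gives a number $Z_\alpha$. Then $Z(\Phi)=\prod_\alpha Z_\alpha^{|\alpha|}$, which we compute by repeated squaring. Since $2^{O(w)}=L^{O(1)}$, the bound follows. □

## 5 THEORETICAL RESULTS

It remains to bound the numbers of classes and cases in terms of a plan that the algorithm never sees.

### 5.1 ADMISSIBLE ORDERINGS VS. THE BEST PLAN

We use the following *transport property*. Let $K$ be a component of $\mathcal N_f$ contained in $R(u)$, and let $\theta$ be an isomorphism from $R(u)$ to $R(u')$. Then $\theta(K)$ is also a component of $\mathcal N_f$.

Indeed, $\theta(K)$ is connected. Suppose a factor touches it and has an $h$-variable with $h\le f$. The preimage of this factor touches $K$ and comes from the same parfactor, so it has an $h$-variable in $K$. The image of that variable is the unique $h$-variable of the factor.

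Given a plan, let $Q^f_t$ be the set of tuples $x$ such that the top of $K(f(x))$ has stage $t$.

**Lemma 7.** *Fix a plan of size $T$, and let all populations have the same sufficiently large size. Suppose no step before $f$ has made a report. Then:*

*(a) the cones of the members of $Q^f_t$ are isomorphic by stage-preserving maps;*

*(b) each nonempty $Q^f_t$ is the image of $P_t$ under a term map, and hence a cell;*

*(c) every generator for $f$ is a union of sets $Q^f_t$.*

*In particular, the step for $f$ creates at most $T$ classes, and at most $T$ cases for each cell.*

*Proof.* We use induction along the ordering, which is admissible up to $f$ by Lemma 3(a).

(a) Let $x\in Q^f_t$ and let $u$ be the top of $K(f(x))$. By (P3) and transport, *every* variable of stage $t$ is the top of the cone of an $f$-variable. All these cones are images of $K(f(x))$ under stage-preserving isomorphisms.

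(b) If $u=f(x)$, the preceding paragraph gives $Q^f_t=P_t$. Otherwise $u$ is the top of a child $K(g(y))$. By induction, $Q^g_t$ is an image of $P_t$ and lies in a single class. That class contains $y$, so it is due at $f$, with a term map $\pi$.

Every variable $u'$ of stage $t$ is the top of $K(g(y'))$ for some $y'\in Q^g_t$, and all such $y'$ arise in this way. The only cone of an $f$-variable that contains $u'$ is $K(f(\pi(y')))$, and $u'$ is its top. Hence $Q^f_t=\pi(Q^g_t)$.

(c) Let $b$ come from a class of $g$ due at $f$. It is an intersection of generators for $g$, so by induction it is a union of sets $Q^g_s$. Whether $y\in b$ therefore depends only on the stage of the top of $K(g(y))$. The isomorphisms in (a) preserve this stage for every $g$-variable in the cone. By Lemma 3(b), $\nu_b$ is constant on $Q^f_t$. The same holds when $b$ comes from a parfactor, since $\nu_b(x)$ then counts its factors on $f(x)$.

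By (b) and Lemma 2(b), $Q^f_t$ is contained in or disjoint from each case of $b$. The sets $Q^f_t$ cover all $f$-variables, so each case is a union of them. Only finitely many cells are involved, so one sufficiently large population size serves for all. □

**Theorem 1.** *If $\Phi$ has a plan of size $T$, then for every admissible ordering it has a plan of size at most $rT$ that eliminates the functors in that order.*

*Proof.* By Lemma 3(c), an admissible ordering causes no report. Take the nonempty cells $Q^f_t$ as stages, sorted by functor. Then $R(v)=K(v)$, which gives (P2). The isomorphisms of Lemma 7(a) preserve the old stages, and therefore the new ones. This gives (P3).

We check that the same cells work for all large populations. The top stage of $K(f(x))$ is the largest $t$ such that either $f(x)$ has stage $t$, or $x\in\pi(Q^g_t)$ for some $Q^g_t$ in a class due at $f$. By induction, this condition does not depend on population sizes. The proof of Lemma 7(a) applies whenever the old plan does. □

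**Example 3.** The factor $r$ cannot be improved. Take a chain $g_1(X),\dots,g_r(X)$ with an extra parfactor on each of $g_1(a_1),\dots,g_1(a_m)$. Eliminating from $g_r$ down to $g_1$ takes $r+m$ stages. In the opposite order each functor has $m+1$ non-isomorphic cones, so $r(m+1)$ stages are needed.

### 5.2 SIGNED SUMS VS. SPLITTING

**Theorem 2.** *Let $\Phi$ be orderable, with more than $k$ unnamed individuals in each population. Given only $\Phi$, the algorithm of Section 4 builds a circuit for $Z(\Phi)$, and:*

*(i) for every plan, of size $T$, its running time and number of solver calls are polynomial in $\|\Phi\|$, $T$ and $L$, and each call concerns a cell whose constraint graph is a subgraph of that of a cell of the plan;*

*(ii) if no inequality of $\Phi$ joins two parameters, it needs no solver and runs in time polynomial in $\|\Phi\|$, $S$ and $L$.*

*The degrees of the polynomials are absolute constants.*

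*Proof.* Correctness follows from Lemmas 3, 4 and 6.

*(i)* Classes and cases do not depend on population sizes, so the bounds of Lemma 7 hold for the given populations. They apply to every step that is started, including steps in passes that end in a report. A pass has at most $|\Phi|+rT$ symbols. Each has at most $T+1$ cells, and each cell has at most $T$ cases. Lemmas 1, 2, 4 and 6 now give the time bound.

Cells of input parfactors need no call in part 1, since $\nu_b$ is 0 or 1 once the check is passed. Every call thus concerns an intersection $b$ of generators for some functor $f$. By Lemma 7(c), $b$ is a union of cells $Q^f_t$. Let $Q$ be the one containing a generic point of $b$. Then $Q$ and $b$ have the same equalities. If an inequality of $b$ were missing from $Q$, merging its two ends at the generic point would give a point of $Q\setminus b$. So the constraint graph of $b$ is a subgraph of that of $Q$. By Lemma 7(b), the latter is a subgraph of that of $P_t$.

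*(ii)* Intersections and images create no inequality between parameters. Hence every count is a product of sizes of sets of allowed values, and $\pi(b)$ is the only case of $b$.

We claim that membership of $x$ in a generator for $f$ depends only on the isomorphism class of $K(f(x))$. Assume this for earlier functors. Then $\nu_b(x)$ depends only on that class, by Lemma 3(b) or directly for a parfactor. The generator is $\{x:\nu_b(x)>0\}$, which proves the claim.

Take a ground ordering that attains $S$, and let $u$ be the last variable of $K(f(x))$. This cone lies in $R(u)$. By transport, the isomorphism class of $(R(u),u)$ determines that of the cone. So each functor has at most $S$ classes, and the time bound follows as in (i). □

By Proposition 1, the bound in (i) is polynomial in $\|\Phi\|$ and the cost of the cheapest run. Suppose the constraint graphs of that run have bounded treewidth on their parameters. Then the solver described by Kisyński and Poole (2009) answers all our calls in polynomial time, and the bound covers its work as well.

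There is no converse simulation.

**Theorem 3.** *For every $m\ge3$ there is an orderable model with $m+1$ parfactors, no inequalities and size polynomial in $m$, on which the algorithm takes polynomial time and every run performs at least $2^m-2m$ summations.*

*Proof.* Let $q$ and $g$ be Boolean functors. The first has no arguments, and the second has one position for each pair $\{i,j\}\subseteq\{1,\dots,m\}$. Take distinct constants $a_{ij}$ for $i\ne j$. One parfactor has atoms $q$ and $g(\bar X)$, where $\bar X$ is a list of distinct parameters. For each $i$, a parfactor $\phi_i$ has the single atom obtained from $g(\bar X)$ by putting $a_{ij}$ in position $\{i,j\}$ for all $j\ne i$.

No tuple matches both $\phi_i$ and $\phi_j$ for $i\ne j$. Eliminating $g$ before $q$ is admissible and shows that $S\le m+2$ and $L\le4$. Theorem 2(ii) gives the upper bound.

Let $U$ be the set of tuples that match no $\phi_i$. By (P3), $U$ is a union of cells of any plan. Consider the cube of tuples with $a_{ij}$ or $a_{ji}$ in each position $\{i,j\}$. A fraction $1-m2^{1-m}$ of it lies in $U$. Different positions take disjoint values, so a cell that meets the cube meets it in a subcube.

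For each $i$, a subcube inside $U$ must fix some position $\{i,j\}$ to $a_{ji}$. These $m$ positions are distinct, so the subcube covers at most a fraction $2^{-m}$ of the cube. Every plan therefore has at least $2^m-2m$ cells, and Proposition 1 completes the proof. □

## 6 CONCLUSIONS AND FUTURE WORK

For orderable models with enough unnamed individuals, the ordering problem of Kisyński and Poole (2009) can be solved up to a polynomial without predicting splits. Any admissible ordering exposes nearly all the sharing available to the best run. Signed sums recover that sharing from counts, and summaries keep the tables small whichever ordering was used.

Several questions remain. Our guarantee does not cover models that are not orderable, or comparison with runs that use counting formulas. We do not know whether $T$ can be replaced by $S$ in Theorem 2(i) when inequalities join parameters. We have also not optimized the degrees of the polynomials or implemented the algorithm.
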